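# Matérn Gaussian Process Posteriors of Every Smoothness in Near-Quadratic Time using Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent is an inexpensive way to sample Gaussian process posteriors, but it converges slowly along the small eigenvalues of the kernel matrix, which leaves errors near the edges of the data. We remove this slow convergence for Matérn kernels of every smoothness, including 3/2 and 5/2. Run in the geometry of a tree of overlapping cells, with one Fourier feature per step, the method halves its error every $N\operatorname{poly}(d,\log(N/\sigma))$ steps. Here $N$ is the dataset size, $d$ the input dimension and $\sigma$ the noise scale, and the inputs are arbitrary. For $d=N^{o(1)}$ and $\sigma\ge N^{-O(1)}$, this gives high-precision posterior means and samples in $N^{2+o(1)}$ time and $N^{1+o(1)}$ memory. The same bounds hold for kernel machines with Lipschitz convex losses, including support vector machines. Under the strong exponential time hypothesis, no finite-precision solver has an exponent below two.

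## 1 Introduction

Matérn Gaussian processes (GPs) are standard priors in spatial statistics and Bayesian optimization. Conditioning one on $N$ observations means solving a dense linear system. When the inputs cluster and the noise is small, that system is badly conditioned.

Existing guarantees that improve on dense linear algebra are of two kinds. (i) *Spectral* methods ignore where the matrix came from. Accelerated coordinate descent takes $\tilde O(N^2/\sigma)$ time [11]. Dereziński and Sidford [5] reach $\tilde O(N^2)$ when the spectrum is flat on average after a few outliers are removed, which fails for inputs that cluster at several scales. (ii) *Geometric* methods run in nearly linear time in fixed dimension, but need evenly spread inputs and have costs exponential in the dimension [1, 20]. Fefferman, Israel and Luli [7] allow arbitrary inputs in fixed dimension, and obtain an interpolant whose Sobolev norm is optimal up to a constant factor. For arbitrary high-dimensional inputs and small noise, we know of no published bound below matrix multiplication time.

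Lin et al. [13] proposed sampling GP posteriors by stochastic gradient descent (SGD), and found it remarkably insensitive to conditioning with Matérn-3/2 kernels in up to 90 dimensions. They proved fast convergence along the leading spectral basis functions, and identified an *extrapolation region* where error persists. Later work improved the algorithm [14] and gave condition-number-free rates for the leading components at moderate accuracy [19]. This leaves a question: *can SGD reach the exact posterior everywhere, on every dataset, without paying polynomially for ill-conditioning?*

We show that it can, for every Matérn kernel. Our contributions are as follows. (i) We construct a tree-structured covariance, with a local polynomial in each cell, and compare it with the Matérn covariance on arbitrary point sets. The losses in the comparison are polynomial in the dimension. (ii) We prove that SGD in this geometry computes posterior means and samples in near-quadratic time and near-linear memory, with polylogarithmic dependence on conditioning and accuracy. (iii) We extend the result to convex losses, and give a conditional quadratic lower bound.

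## 2 Matérn Processes, Pathwise Conditioning, and Optimization

Let $x_1,\dots,x_N\in\mathbb R^d$, with $N\ge2$. We observe $y=f(\mathbf x)+\zeta$, where $f\sim\mathrm{GP}(0,k)$, $\zeta\sim\mathrm N(0,\Sigma)$, and $\Sigma\succeq0$ is diagonal. Write $K$ for the kernel matrix, $A=K+\Sigma$, and $K_{(\cdot)\mathbf x}v=\sum_iv_ik(x_i,\cdot)$. Pathwise conditioning [23] turns fresh draws $f,\zeta$ into the posterior sample

$$(f\mid y)(\cdot)=f(\cdot)+K_{(\cdot)\mathbf x}A^{-1}\big(y-f(\mathbf x)-\zeta\big).\tag{1}$$

Our only assumption is that we know some $\sigma\in(0,1]$ with $A\succeq\sigma^2I$. This allows heteroscedastic noise and noiseless interpolation. Let $L$ be the least integer such that

$$L\ge8,\qquad e^L\ge 2N/\sigma^2,\qquad e^{L/4}\ge N^2,\qquad 2^{\nu L}\ge1/\sigma,\tag{2}$$

where $\nu$ is the smoothness defined below. Thus $L=O(\log(N/\sigma))$.

We write $\|v\|_A^2=v^\top Av$. The letter $c$ denotes a positive constant that depends only on $\nu$ and may change between occurrences. Constants in $O(\cdot)$ may also depend on $\nu$. We count exact real operations, with unit cost for rounding to an integer, scalar special functions, and uniform, normal and gamma draws.

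### 2.1 Length Scale Mixtures and Fourier Features

Fix $\nu>0$ and put $m=\lceil\nu\rceil-1$. Amplitude and length scales can be absorbed into the data, so we may write the Matérn-$\nu$ kernel as

$$k(x,x')=\mathbb E\exp\Big(-\frac{\|x-x'\|^2}{2\ell^2}\Big),\qquad \ell^2\sim\mathrm{Gamma}(\nu,1).\tag{3}$$

Thus $K=\mathbb E\,G_\ell$, where $G_\ell$ is the squared exponential kernel matrix with length scale $\ell$. The spectral density of $k$ is the density of $Z/\ell$ for $Z\sim\mathrm N(0,I_d)$, namely

$$\rho_\nu(\omega)=\frac{\Gamma(\nu+d/2)}{(2\pi)^{d/2}\Gamma(\nu)}\Big(1+\frac{\|\omega\|^2}{2}\Big)^{-\nu-d/2}.\tag{4}$$

A *Fourier feature* is a function $\phi(x)=\cos(\langle\omega,x\rangle+\varphi)$, which we identify with its vector of values at the inputs. If $\omega\sim\rho_\nu$ and $\varphi$ is uniform on $[0,2\pi]$, then $K=2\,\mathbb E\,\phi\phi^\top$ [18].

### 2.2 Representer Weights as Minimizers

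We study objectives of the form

$$\Phi(v)=\tfrac12\|v\|_A^2+\sum_{i=1}^N\psi_i(v_i),\tag{5}$$

where each $\psi_i$ is closed, proper and convex. The choice $\psi_i(t)=-b_it$ gives the minimizer $v^*=A^{-1}b$ needed in (1). Other choices give the duals of kernel machines. In all cases,

$$\tfrac12\|v-v^*\|_A^2\le\Phi(v)-\Phi(v^*),\tag{6}$$

with equality when the $\psi_i$ are linear.

The usual bound for conjugate gradients depends on the largest eigenvalue of the preconditioned matrix. A stochastic method depends on its trace, and takes steps that are $N$ times cheaper. We can therefore tolerate large eigenvalues, provided their average is small. Kelner et al. [10] used spanning trees in this way to solve graph Laplacian systems.

## 3 Gaussian Process Inference via Stochastic Gradient Descent on an Overlapping Tree

A tree of disjoint cells is a poor model of a smooth process. A randomly placed boundary separates inputs at distance $t$ with probability of order $t$, while for $\nu>1$ the Matérn increment has variance of order $t^2$. We instead copy inputs near a boundary to both sides. Overlapping trees were used for multiscale estimation by Irving, Fieguth and Willsky [9], and for nearest-neighbor search by Liu et al. [15]. Our contribution is to prove that a suitable one preconditions every Matérn kernel matrix.

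### 3.1 A Tree of Overlapping Cells

Fix a ratio $\beta\ge2$ and put $r_j=\beta^{-j}$. Let $J$ be the least positive integer with $r_J^\nu\le\sigma$, so that $J\le L$. Put $p=\min(d,L)$, and choose $\Pi\in\mathbb R^{p\times d}$ with orthonormal rows such that

$$\|x_i-x_{i'}\|\le2\sqrt{d/p}\,\|\Pi(x_i-x_{i'})\|\quad\text{for all }i,i'.\tag{7}$$

For each level $j=1,\dots,J$, tile $\mathbb R^p$ by a shifted grid of cubes of side $L^6r_j$. Give each level-$j$ cube $Q$ the weights

$$\chi_Q(i)=\mathbb P\big(\Pi x_i+L^3r_jZ\in Q\ \big|\ \|Z\|_\infty<L\big),\qquad Z\sim\mathrm N(0,I_p).$$

For each $i$, the weights of one level sum to one.

A *cell* of level $j$ is a sequence $C=(Q_1,\dots,Q_j)$, with one cube from each level, for which $\chi_C=\chi_{Q_1}\cdots\chi_{Q_j}$ is not identically zero. We write $i\in C$ if $\chi_C(i)>0$, and $|C|$ for the number of such indices. Dropping the last cube gives the parent of $C$. Cells of level $J$ are *leaves*. A *copy* of $i$ is a pair $(i,C)$, where $C$ is a leaf containing $i$. This copy lies *below* $C$ and each of its ancestors.

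**Lemma 1.** *In expected time $O(N^2dL^3)$ one can choose $\Pi$ and the shifts, and build the tree, so that there are at most $16N$ copies and the inputs in each level-$j$ cell have diameter at most*

$$\Delta_j=\kappa r_j,\qquad \kappa=4\sqrt d\,L^6.$$

The proof is in Appendix A. Two maps take vectors on the inputs to vectors on the copies:

$$(Rv)_{(i,C)}=v_i,\qquad (Sv)_{(i,C)}=\chi_C(i)\,v_i.$$

The first repeats function values, and the second splits representer weights. They satisfy $R^\top S=I$.

For each cell $C$ of level $j$, pick one of its inputs $x_C$ and define the monomial vector

$$u_C(x)=\Big(\big((x-x_C)/\Delta_j\big)^{\otimes q}\Big)_{q=0}^m\in\mathbb R^D,\qquad D=\sum_{q=0}^md^q.$$

Let $U_C$ have one row per copy. The row equals $r_j^\nu|C|^{-1/2}u_C(x_i)^\top$ for a copy of $i$ below $C$, and is zero otherwise. Let $\Sigma^+$ be diagonal, with entry $\Sigma_{ii}+\sigma^2$ at every copy of $i$. The *tree covariance* is

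$$B=\Sigma^++\sum_CU_CU_C^\top.\tag{8}$$

It describes a process that adds an independent random polynomial in each cell. We never require the inputs in a cell to determine a polynomial, so nearly collinear or coincident inputs need no special treatment.

### 3.2 The Geometry of the Tree Covariance

We compare $B$ with $A$ in two ways, one through $S$ and one through $R$. This is the pattern of the fictitious space method [16], except that our upper bound controls a trace.

*(I) Splitting Weights is Stable.* The first bound holds in every direction, including those of the smallest eigenvalues of $A$.

**Proposition 2.** *There is $c_0\ge1$, depending only on $\nu$, such that $S^\top BS\preceq c_0A$.*

The proof, in Appendix B, has two steps. Cutting by one grid increases energy by a factor of only $1+O(1/L)$, so all levels together cost a constant. Within a cell, the polynomial kernel is dominated by $c|C|$ times a noisy squared exponential kernel. Counting points here, rather than measuring volume, avoids an exponential dependence on $d$.

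*(II) Fourier Features are Cheap.* A Fourier feature can be written on the tree as a sum of differences of Taylor polynomials. The factor $|C|$ is affordable because the cell sizes of one level sum to at most $16N$.

**Proposition 3.** *Every Fourier feature $\phi$ with frequency $\omega$ satisfies*

$$\|R\phi\|_{B^{-1}}^2\le cNL(\beta\kappa)^{2\nu}\min\big\{(1+\|\omega\|^2/2)^\nu,\ \sigma^{-2}\big\}.$$

High frequencies are expensive, so we oversample them, an idea also used by Avron et al. [2]. We draw frequencies from a much rougher Matérn kernel and reweight:

$$\hat A=2\,\frac{\rho_\nu(\omega)}{\rho_{\nu/L}(\omega)}\,\phi\phi^\top+\Sigma,\qquad \omega\sim\rho_{\nu/L},\quad\varphi\sim\mathrm{Unif}[0,2\pi].$$

Then $\mathbb E\hat A=A$. Appendix C proves Proposition 3 and deduces that every draw satisfies

$$\operatorname{tr}\big(B^{-1}R\hat AR^\top\big)\le\Lambda,\qquad \Lambda=cN\beta^{2\nu}d^{2\nu}L^{12\nu+2}\ge1.\tag{9}$$

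### 3.3 A Stochastic Iteration with Linear Convergence

For a vector $w$ on the copies, define

$$\Psi(w)=\sum_{(i,C)}\chi_C(i)\,\psi_i\big(w_{(i,C)}/\chi_C(i)\big).$$

By Jensen's inequality, $\Psi(w)\ge\sum_i\psi_i((R^\top w)_i)$, with equality when $w=Sv$. Since $\Psi$ does not couple different copies, it preserves the tree structure.

We use the variance-reduced proximal form of SGD [24]. Put $\eta=1/(32\Lambda)$ and $T=\lceil128c_0\Lambda\rceil$. One *epoch*, started from $v_0$, proceeds as follows.

1. Compute $Av_0$ in one pass over the kernel entries, and set $w_0=Sv_0$.
2. For $t=0,\dots,T-1$, draw a fresh $\hat A_t$, put $g_t=Av_0+\hat A_t(v_t-v_0)$, and set
$$w_{t+1}=\arg\min_w\Big\{\langle Rg_t,w\rangle+\Psi(w)+\frac1{2\eta}\|w-w_t\|_B^2\Big\},\qquad v_{t+1}=R^\top w_{t+1}.\tag{10}$$
3. Return $\bar v=\frac1T\sum_{t=1}^Tv_t$.

**Proposition 4.** *If $\Phi(v_0)<\infty$, then $\mathbb E\,\Phi(\bar v)-\Phi(v^*)\le\frac12\big(\Phi(v_0)-\Phi(v^*)\big)$.*

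The proof is in Appendix D. For the system $Av=b$, the update (10) reduces to

$$v_{t+1}=v_t-\eta\,R^\top B^{-1}R\,(g_t-b).$$

The matrix $B^{-1}$ can be applied in nearly linear time, which gives our main result.

**Theorem 5.** *Fix $\nu>0$ and let $\bar m=\max(m,1)$. For arbitrary inputs in $\mathbb R^d$, any diagonal $\Sigma\succeq0$ with $A\succeq\sigma^2I$, any $b\in\mathbb R^N$ and any $\varepsilon\in(0,1)$, one can compute $v$ with*

$$\mathbb E\|v-A^{-1}b\|_A^2\le\varepsilon^2\|b\|_{A^{-1}}^2$$

*in expected time*

$$O\big(N^2\,d^{2\nu+\bar m}\,L^{12\nu+3}\log(2/\varepsilon)\big)$$

*and memory $O(NLd^{\bar m})$. The algorithm makes $O(\log(2/\varepsilon))$ passes over the kernel entries.*

The proof is in Appendix E.1.

## 4 Consequences

### 4.1 Posterior Means and Samples

Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k$. Since $k(x,x)=1$,

$$\sup_{x\in\mathbb R^d}|K_{x\mathbf x}(v-v^*)|\le\|K_{(\cdot)\mathbf x}(v-v^*)\|_{\mathcal H_k}\le\|v-v^*\|_A.$$

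Theorem 5 therefore computes the posterior mean, and the pathwise sample (1) for a given prior draw, with an error that decays geometrically and uniformly on $\mathbb R^d$. This includes the extrapolation region of [13].

The prior draw is usually approximated by finitely many Fourier features. On a finite test set, the solver removes that approximation as well.

**Corollary 6.** *Given $N_*$ test inputs, put $\bar N=N+N_*$. One can draw a vector whose law is within $\varepsilon(1+\|y\|)$ of the joint posterior at these inputs, in 2-Wasserstein distance. The expected time is $\bar N^2\operatorname{poly}(d,\log\frac{\bar N}{\sigma\varepsilon})$, and the memory is $\bar N\operatorname{poly}(d,\log\frac{\bar N}{\sigma\varepsilon})$.*

The proof is in Appendix E.2.

### 4.2 Non-Gaussian Likelihoods

Let $h_1,\dots,h_N:\mathbb R\to\mathbb R$ be convex and $H$-Lipschitz, with $H\ge1$ and subgradients available at unit cost. Consider

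$$f^*=\arg\min_{f\in\mathcal H_k}\ \tfrac12\|f\|_{\mathcal H_k}^2+\sum_{i=1}^Nh_i(f(x_i)).$$

This covers the posterior mode in logistic GP classification, support vector machines, and quantile and Huber regression. Large $H$ corresponds to weak regularization. General-purpose high-accuracy methods for such problems use dense matrix multiplication [12].

**Theorem 7.** *Fix $\nu>0$, and suppose that $d=N^{o(1)}$ and $H,1/\varepsilon\le N^{O(1)}$. For arbitrary inputs, one can compute $v$ with $\mathbb E\|K_{(\cdot)\mathbf x}v-f^*\|_{\mathcal H_k}^2\le\varepsilon^2$ in expected time $N^{2+o(1)}$ and memory $N^{1+o(1)}$.*

The proof is in Appendix E.3.

### 4.3 Optimality of the Exponent

Backurs, Indyk and Schmidt [3] proved conditional quadratic lower bounds for the squared exponential kernel. Appendix F adapts their approach to Matérn kernels.

**Proposition 8.** *Fix $\nu,\gamma>0$ and assume the randomized strong exponential time hypothesis. No word-RAM algorithm achieves the error guarantee of Theorem 5 in expected time $O(N^{2-\gamma})$, even when $\Sigma=I$, $d=O(\log^2N)$ and $\varepsilon=\exp(-\log^4N)$.*

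For these parameters, Theorem 5 uses $N^2\operatorname{polylog}N$ real operations.

## 5 Conclusion

We showed that SGD can compute Matérn posteriors of any fixed smoothness to high precision, on arbitrary inputs, in near-quadratic time and near-linear memory. The same overlapping tree also handles nonsmooth convex losses.

The results are asymptotic. The powers of $d$ and $L$ are large and have not been optimized, and we have neither run experiments nor analyzed rounding error. These powers grow with $\nu$, so the results do not cover the squared exponential limit.

## A The Size of the Tree

*Proof of Lemma 1.* If $d\le L$, take $\Pi=I$. Otherwise, project onto a uniformly random $p$-dimensional subspace. For fixed $x\ne0$, Dasgupta and Gupta [4] give

$$\mathbb P\Big(\|\Pi x\|^2\le\frac p{4d}\|x\|^2\Big)\le\exp\Big(\frac p2\Big(\frac34-\log4\Big)\Big)\le e^{-p/4}.$$

By (2) and a union bound, (7) holds with probability at least $1/2$. We check it and redraw if necessary.

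If $\chi_Q(i)>0$ at level $j$, then $Q$ meets the cube of half-width $L^4r_j$ centered at $\Pi x_i$. The projected inputs of a level-$j$ cell therefore lie in a cube of side $2L^6r_j$. With (7), this gives the diameter bound.

Choose the shifts uniformly and independently. In each coordinate and at each level, the small cube around $\Pi x_i$ crosses a grid boundary with probability $2/L^2$. Each crossing doubles the number of copies of $i$, so its expectation is

$$(1+2/L^2)^{pJ}\le e^2.$$

By Markov's inequality, the total is at most $16N$ with probability above $1/2$. We count the crossings and redraw the shifts if the total is too large. The tree is then built one level at a time, by sorting cube coordinates. ∎

## B Stability of Splitting

Fix a length scale $\ell$ and write $F_\ell=G_\ell+\sigma^2I$. We omit the subscript until the final proof. Products of vectors are entrywise, and $\circ$ denotes the entrywise product of matrices.

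### B.1 Cutting by a Grid

We first show that a small frequency shift hardly changes $F$. The argument is the one used for the Gaussian mechanism in differential privacy [6]. Let $e_\xi=(e^{\mathrm i\langle\xi,x_i\rangle})_{i\le N}$ and $\Theta_\xi=\operatorname{diag}(e_\xi)$.

**Lemma 9.** *If $\ell\le r$, then $\Theta_\xi F\Theta_\xi^*\preceq e^{1/L+Lr\|\xi\|}F$ for all $\xi\in\mathbb R^d$. The same holds with $F^{-1}$ in place of $F$.*

*Proof.* For $\omega\sim\mathrm N(0,\ell^{-2}I)$, we have $G=\mathbb E\,e_\omega e_\omega^*$ and $\Theta_\xi G\Theta_\xi^*=\mathbb E\,e_{\omega+\xi}e_{\omega+\xi}^*$.

Suppose first that $a=\ell\|\xi\|\le L^{-2}$. The density of the shifted law relative to the original, evaluated at $\omega+\xi$, is $\exp(aZ+a^2/2)$ with $Z$ standard normal. It exceeds $e^{1/L}$ only if $Z>L-1$, which has probability at most $e^{-3L}$. On that event we use $e_{\omega+\xi}e_{\omega+\xi}^*\preceq NI$. Hence

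$$\Theta_\xi G\Theta_\xi^*\preceq e^{1/L}G+Ne^{-3L}I.$$

By (2), $Ne^{-3L}\le\sigma^2/L$, and so $\Theta_\xi F\Theta_\xi^*\preceq e^{1/L}F$.

For general $\xi\neq0$, divide it into $\lceil L^2r\|\xi\|\rceil$ equal parts and iterate. Finally, the inequality for $-\xi$ is equivalent to $F\preceq e^{1/L+Lr\|\xi\|}\Theta_\xi F\Theta_\xi^*$. Inverting this gives the claim for $F^{-1}$. ∎

**Lemma 10.** *If $\ell\le r_j$, then for every $v\in\mathbb R^N$,*

$$\sum_{Q\text{ of level }j}\|\chi_Qv\|_F^2\le e^{6/L}\|v\|_F^2.$$

*Proof.* Put $s=L^3r_j$. For $z\in\mathbb R^p$, let $\gamma_z(i)$ be the square root of the $\mathrm N(\Pi x_i,s^2I)$ density at $z$. Then

$$\int\gamma_z(i)\gamma_z(i')\,dz=\exp\Big(-\frac{\|\Pi(x_i-x_{i'})\|^2}{8s^2}\Big)=\mathbb E\,e^{\mathrm i\langle\xi,x_i-x_{i'}\rangle},$$

where $\xi=\Pi^\top Z/(2s)$ and $Z\sim\mathrm N(0,I_p)$. Consequently,

$$\int\|\gamma_zv\|_F^2\,dz=v^\top\mathbb E[\Theta_\xi F\Theta_\xi^*]v,$$

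and likewise for $F^{-1}$. Gaussian concentration gives

$$\mathbb E\,e^{Lr_j\|\xi\|}=\mathbb E\,e^{\|Z\|/(2L^2)}\le e^{\sqrt p/(2L^2)+1/(8L^4)}\le e^{1/L}.$$

By Lemma 9, for all $u$ and $v$,

$$\int\|\gamma_zv\|_F^2\,dz\le e^{2/L}\|v\|_F^2,\qquad\int\|\gamma_zu\|_{F^{-1}}^2\,dz\le e^{2/L}\|u\|_{F^{-1}}^2.\tag{11}$$

Let $\chi_Q^0=\int_Q\gamma_z^2\,dz$. This is $\chi_Q$ without the conditioning on $\|Z\|_\infty<L$. By Cauchy–Schwarz and (11),

$$u^\top(\chi_Q^0v)=\int_Q(\gamma_zu)^\top(\gamma_zv)\,dz\le e^{1/L}\|u\|_{F^{-1}}\Big(\int_Q\|\gamma_zv\|_F^2\,dz\Big)^{1/2}.$$

Take the supremum over $\|u\|_{F^{-1}}\le1$, square, and sum over $Q$. Using (11) again, we obtain

$$\sum_Q\|\chi_Q^0v\|_F^2\le e^{4/L}\|v\|_F^2.$$

It remains to restore the conditioning. For each $i$,

$$\sum_Q|\chi_Q(i)-\chi_Q^0(i)|\le2\,\mathbb P(\|Z\|_\infty\ge L)\le4Le^{-L^2/2}.$$

Since $\sigma^2I\preceq F\preceq2NI$ and $2N/\sigma^2\le e^L$,

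$$\Big(\sum_Q\|(\chi_Q-\chi_Q^0)v\|_F^2\Big)^{1/2}\le4Le^{(L-L^2)/2}\|v\|_F\le\frac{\|v\|_F}L.$$

The claim follows from the triangle inequality and $e^{2/L}+1/L\le e^{3/L}$. ∎

### B.2 Polynomials on a Cell

**Lemma 11.** *Let $C$ be a cell of level $j$, and let $\ell\le r_j$. Every $v$ supported on $C$ satisfies*

$$\Big\|\sum_iv_iu_C(x_i)\Big\|^2\le c\,|C|\,\|v\|_F^2.$$

*Proof.* Move $x_C$ to the origin, restrict all matrices to $C$, and put $n=|C|$. The left side equals $\sum_{q\le m}v^\top P_qv$, where $(P_q)_{ii'}=(\langle x_i,x_{i'}\rangle/\Delta_j^2)^q$.

We start from Vybíral's inequality $\mathbf 1\mathbf 1^\top\preceq nG$ [21], whose proof is short. Write $G=G'\circ G'$ with $G'=G_{\sqrt2\ell}$, and put $V=G'^{1/2}\operatorname{diag}(v)G'^{1/2}$. Then

$$(\mathbf 1^\top v)^2=(\operatorname{tr}V)^2\le n\operatorname{tr}(V^2)=n\,v^\top Gv.$$

By Schur's product theorem, $P_q\preceq nP_q\circ G$.

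Next, expand $G=\sum_{s\ge0}G^{(s)}$ into the positive semi-definite matrices

$$G^{(s)}_{ii'}=\exp\Big(-\frac{\|x_i\|^2+\|x_{i'}\|^2}{2\ell^2}\Big)\frac{\langle x_i,x_{i'}\rangle^s}{\ell^{2s}s!}.$$

Put $\mu=\Delta_j^2/\ell^2\ge\kappa^2\ge L$. Since $P_q\circ G^{(s)}=\mu^{-q}\frac{(s+q)!}{s!}G^{(s+q)}$,

$$P_q\circ G\preceq6^qG+\sum_{s>6\mu}(s/\mu)^qG^{(s)}.$$

For $s>6\mu$, we have $(s/\mu)^q\le q!\,e^{s/2}\le q!\,e^{s-3\mu}$. Moreover,

$$\sum_se^sG^{(s)}_{ii}=e^{(e-1)\|x_i\|^2/\ell^2}\le e^{2\mu}.$$

The sum over $s>6\mu$ therefore has trace at most $q!\,ne^{-\mu}\le q!\,\sigma^2$. We conclude that $P_q\preceq n(6^q+q!)F$, and sum over $q\le m$. ∎

### B.3 Summing over Levels

*Proof of Proposition 2.* The weights of the copies of $i$ below a cell $C$ sum to $\chi_C(i)$. Also, the squared weights of all copies of $i$ sum to at most one. Hence

$$\|Sv\|_B^2\le\|v\|_{\Sigma+\sigma^2I}^2+\sum_{j=1}^Jr_j^{2\nu}E_j,\qquad E_j=\sum_{C\text{ of level }j}\frac1{|C|}\Big\|\sum_i\chi_C(i)v_iu_C(x_i)\Big\|^2.$$

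Let $\ell\le r_j$. Apply Lemma 11, and then Lemma 10 once for each of the levels $j,\dots,1$. This gives

$$E_j\le c\sum_{C\text{ of level }j}\|\chi_Cv\|_{F_\ell}^2\le c\,e^6\|v\|_{F_\ell}^2.$$

Now let $\ell$ be random, as in (3). The event $r_j/2<\ell\le r_j$ has probability at least $r_j^{2\nu}/c$, and these events are disjoint because $\beta\ge2$. Thus

$$\sum_jr_j^{2\nu}E_j\le c\,\mathbb E\|v\|_{F_\ell}^2=c\,\|v\|_{K+\sigma^2I}^2.$$

Each of $K$, $\Sigma$ and $\sigma^2I$ is dominated by $A$, which gives the claim. ∎

## C Fourier Features on the Tree

*Proof of Proposition 3.* By (8), every vector $z$ on the copies satisfies

$$\|z\|_{B^{-1}}^2=\min_{(\theta_C)}\Big\{\sum_C\|\theta_C\|^2+\Big\|z-\sum_CU_C\theta_C\Big\|_{(\Sigma^+)^{-1}}^2\Big\}.\tag{12}$$

Taking all $\theta_C=0$ gives $\|R\phi\|_{B^{-1}}^2\le16N/\sigma^2$.

For the other bound, let $C$ have level $j$. If $\|\omega\|\Delta_j\le1$, let $\mathcal T_C$ be the degree-$m$ Taylor polynomial of $\phi$ at $x_C$. Otherwise, let $\mathcal T_C=0$. Put $P_C=\mathcal T_C-\mathcal T_{C'}$, where $C'$ is the parent of $C$, and $\mathcal T_{C'}=0$ when $j=1$. Then $P_C=\langle a_C,u_C(\cdot)\rangle$, where

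$$a_C=\big(\Delta_j^q\,\nabla^qP_C(x_C)/q!\big)_{q=0}^m.$$

We claim that

$$r_j^{-2\nu}\|a_C\|^2\le c(\beta\kappa)^{2\nu}\max(1,\|\omega\|)^{2\nu}.\tag{13}$$

There are three cases.

1. If $\|\omega\|\Delta_j>1$, then $P_C=0$.
2. Suppose that $\|\omega\|\Delta_j\le1$, and either $j=1$ or $\|\omega\|\Delta_{j-1}>1$. Then $P_C=\mathcal T_C$. The tensor $\nabla^q\phi$ has Euclidean norm at most $\|\omega\|^q$, so $\|a_C\|^2\le m+1$. Also $r_j^{-1}\le\beta\max(1,\kappa\|\omega\|)$, which gives (13).
3. Suppose that $j\ge2$ and $\|\omega\|\Delta_{j-1}\le1$. Then $\nabla^qP_C(x_C)=\nabla^q(\phi-\mathcal T_{C'})(x_C)$. This is $\omega^{\otimes q}$ times a scalar Taylor remainder of size at most $(\|\omega\|\Delta_{j-1})^{m+1-q}$. Since $m+1\ge\nu$,
$$\|a_C\|^2\le(m+1)(\|\omega\|\Delta_{j-1})^{2m+2}\le(m+1)(\beta\kappa r_j\|\omega\|)^{2\nu}.$$

Now choose $\theta_C=|C|^{1/2}r_j^{-\nu}a_C$ in (12). We have $\sum_C|C|\le16NL$, so (13) bounds the first term by $cNL(\beta\kappa)^{2\nu}\max(1,\|\omega\|)^{2\nu}$.

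The polynomials telescope along each branch of the tree. The residual at a copy $(i,C)$ is therefore $\phi(x_i)-\mathcal T_C(x_i)$, whose absolute value is at most

$$\min(1,\|\omega\|\Delta_J)^{m+1}\le(\kappa\|\omega\|)^\nu r_J^\nu\le(\kappa\|\omega\|)^\nu\sigma.$$

The second term in (12) is thus at most $16N(\kappa\|\omega\|)^{2\nu}$, and the claim follows. ∎

*Proof of (9).* Put $a=1+\|\omega\|^2/2$. By (4),

$$\frac{\rho_\nu(\omega)}{\rho_{\nu/L}(\omega)}=\frac{\Gamma(\nu+d/2)\,\Gamma(\nu/L)}{\Gamma(\nu/L+d/2)\,\Gamma(\nu)}\,a^{-\nu+\nu/L}\le c\,d^\nu L\,a^{-\nu+\nu/L}.$$

On the other hand, (2) gives

$$\min(a^\nu,\sigma^{-2})\le a^{\nu-\nu/L}\sigma^{-2/L}\le e\,a^{\nu-\nu/L}.$$

By Proposition 3, the rank-one part of $\hat A$ contributes at most $cNd^\nu L^2(\beta\kappa)^{2\nu}$ to the trace. The part $\Sigma$ contributes at most $16N$, because $B\succeq\Sigma^+$. Substituting $\kappa=4\sqrt dL^6$ gives (9). ∎

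## D Convergence of the Stochastic Iteration

*Proof of Proposition 4.* Put $M=R^\top B^{-1}R$. The norm of a positive semi-definite matrix is at most its trace, so (9) implies

$$R\hat AR^\top\preceq\Lambda B,\qquad\hat AM\hat A\preceq\Lambda\hat A.\tag{14}$$

In particular, $RAR^\top\preceq\Lambda B$.

Let $w^*=Sv^*$, $\delta_t=\Phi(v_t)-\Phi(v^*)$, and $e_t=g_t-Av_t=(\hat A_t-A)(v_t-v_0)$. Conditionally on the past, $e_t$ has mean zero. By (14) and (6), its conditional second moment satisfies

$$\mathbb E\|e_t\|_M^2\le\Lambda\|v_t-v_0\|_A^2\le4\Lambda(\delta_t+\delta_0).\tag{15}$$

Convexity and $RAR^\top\preceq\Lambda B$ give

$$\tfrac12\|v_{t+1}\|_A^2-\tfrac12\|v^*\|_A^2\le\langle RAv_t,w_{t+1}-w^*\rangle+\tfrac\Lambda2\|w_{t+1}-w_t\|_B^2.$$

Strong convexity of the objective in (10) gives

$$\langle Rg_t,w_{t+1}-w^*\rangle+\Psi(w_{t+1})-\Psi(w^*)\le\frac{\|w_t-w^*\|_B^2-\|w_{t+1}-w^*\|_B^2-\|w_{t+1}-w_t\|_B^2}{2\eta}.$$

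Add these two inequalities. Use Jensen's inequality for $\Psi$, which is an equality at $w^*$, together with $\Lambda\le1/(2\eta)$ and

$$\langle Re_t,w_t-w_{t+1}\rangle\le\eta\|e_t\|_M^2+\frac1{4\eta}\|w_{t+1}-w_t\|_B^2.$$

The result is

$$\delta_{t+1}\le\frac{\|w_t-w^*\|_B^2-\|w_{t+1}-w^*\|_B^2}{2\eta}+\langle Re_t,w^*-w_t\rangle+\eta\|e_t\|_M^2.$$

By Proposition 2 and (6), $\|w_0-w^*\|_B^2\le2c_0\delta_0$. Taking expectations, summing over $t$, and using (15),

$$\sum_{t=1}^T\mathbb E\delta_t\le32c_0\Lambda\,\delta_0+\frac18\sum_{t=0}^{T-1}(\mathbb E\delta_t+\delta_0).$$

Our choice of $T$ now gives

$$\frac78\sum_{t=1}^T\mathbb E\delta_t\le\Big(\frac T4+\frac18+\frac T8\Big)\delta_0\le\frac{7T}{16}\delta_0.$$

The claim follows from convexity of $\Phi$. ∎

## E Computational Cost

For a cell $C$, restrict all matrices to the copies below $C$. Let $B_C'$ be the sum of $\Sigma^+$ and the terms of (8) belonging to strict descendants of $C$, and put $B_C=B_C'+U_CU_C^\top$. If $C$ is a leaf, then $B_C'$ is diagonal. Otherwise it is block diagonal, with one block $B_{C''}$ for each child $C''$. The matrix $B$ is block diagonal over the cells of level one.

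### E.1 Linear Systems

*Proof of Theorem 5.* If $D>N$, Cholesky factorization meets the stated bounds, so assume $D\le N$. Take $\beta=2$.

Woodbury's identity gives $B_C^{-1}=B_C'^{-1}-V_CV_C^\top$, where $V_C$ has $D$ columns and

$$V_CV_C^\top=B_C'^{-1}U_C\big(I+U_C^\top B_C'^{-1}U_C\big)^{-1}U_C^\top B_C'^{-1}.$$

By induction, $B^{-1}=(\Sigma^+)^{-1}-\sum_CV_CV_C^\top$. Each copy lies below $J$ cells, so storing or applying this representation costs $O(NJD)$. Computing it from the leaves upward costs $O(NJ^2D^3)$.

A stochastic step thus costs $O(Nd+NJD)=O(NLd^{\bar m})$. An epoch consists of $O(\Lambda)$ such steps and one product $Av_0$, which costs $O(N^2d)$ and does not require storing $K$.

Start from $v=0$ and run $\lceil2\log_2(1/\varepsilon)\rceil$ epochs. Proposition 4 and the equality case of (6) give the error bound. The time bound follows from (9), and covers the setup costs because $m<\nu$. ∎

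### E.2 Sampling

*Proof of Corollary 6.* We express a matrix square root through shifted linear systems, as in [8, 17]. Let $\bar K$ be the kernel matrix of all $\bar N$ inputs. Let $\tau=(\sigma\varepsilon/\bar N)^{c}$ with $c$ sufficiently large, and put $\bar A=\bar K+\tau^2I$. Its spectrum lies in $[\tau^2,\tau^{-2}]$.

For $\lambda>0$ and $s\in(0,1]$, Poisson summation gives

$$\frac{2s}\pi\sum_{q\in\mathbb Z}\frac{\sqrt\lambda\,e^{qs}}{\lambda+e^{2qs}}=\frac s\pi\sum_{q\in\mathbb Z}\operatorname{sech}\big(qs-\tfrac12\log\lambda\big)=1+O(e^{-\pi^2/s}).$$

Take $s=1/\log(1/\tau)$, and keep the terms with $|qs|\le3\log(1/\tau)$. The relative error on the spectrum of $\bar A$ is $O(\tau^2)$. For $Z\sim\mathrm N(0,I)$, we may therefore approximate $\bar A^{1/2}Z$ by

$$\frac{2s}\pi\,\bar A\sum_{|qs|\le3\log(1/\tau)}e^{qs}(\bar A+e^{2qs}I)^{-1}Z.$$

There are $O(\log^2(1/\tau))$ systems, and Theorem 5 applies to each with noise parameter $\tau$. The coefficients are at most $\tau^{-3}$, so solving to accuracy $\tau^{10}$ gives a total root-mean-square error of $O(\tau\sqrt{\bar N})$. Moreover, $\bar A^{1/2}Z$ is distributed as an exact prior draw plus independent $\mathrm N(0,\tau^2I)$ noise. The computed vector is thus within $O(\tau\sqrt{\bar N})$ of the prior in 2-Wasserstein distance.

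Insert this vector and an independent $\zeta$ into (1). The values at the test inputs depend on the prior vector with Lipschitz constant at most $1+\bar N/\sigma^2$. The right-hand side $b$ of the remaining system satisfies $\mathbb E\|b\|_{A^{-1}}^2=O((\|y\|^2+\bar N)/\sigma^2)$. Solving it to accuracy $\tau$, and using the uniform bound of Section 4.1, gives the claim. ∎

### E.3 Convex Losses

*Proof of Theorem 7.* We may assume that $\varepsilon\le1$ and that $N$ is large. Constants in this proof may depend on the exponents in the hypothesis.

*(I) The Dual Problem.* Let $\psi_i(t)=h_i^*(-t)$, where $h_i^*$ is the convex conjugate. Its domain lies in $[-H,H]$. By Fenchel duality, $f^*=K_{(\cdot)\mathbf x}v^\circ$, where $v^\circ$ minimizes

$$\Phi_0(v)=\tfrac12\|v\|_K^2+\sum_i\psi_i(v_i).$$

Take $\Sigma=\sigma^2I$ with $\sigma=\varepsilon/(3H\sqrt N)$. Since $\Phi(v^*)\le\Phi(v^\circ)$,

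$$\|v^*-v^\circ\|_K^2\le2\big(\Phi_0(v^*)-\Phi_0(v^\circ)\big)\le\sigma^2NH^2=\varepsilon^2/9.$$

Start from a vector with $-v_i\in\partial h_i(0)$. It minimizes every $\psi_i$, so the initial gap is at most $N^2H^2$. By Proposition 4 and (6), $O(\log N)$ exact epochs give $\mathbb E\|v-v^*\|_A^2\le\varepsilon^2/9$.

*(II) Tolerance to Inexact Steps.* Couple an exact and an inexact run by using the same Fourier features. The update (10) is a gradient step followed by a proximal map in the norm $\|\cdot\|_B$. By (14) and $\eta\Lambda\le1$, it is nonexpansive as a function of $w_t$. For the same reason it is nonexpansive as a function of $w_0$, which enters through $v_0=R^\top w_0$.

The number $T$ and the norms of $B$, $B^{-1}$, $R$ and $S$ are all $N^{O(1)}$, for the value of $\beta$ chosen below. Each epoch therefore amplifies errors by at most $N^{O(1)}$. It suffices to compute every step to Euclidean error $\exp(-c'\log^2N)$, for a sufficiently large constant $c'$. The two outputs then differ by at most $\varepsilon/3$ in $\|\cdot\|_A$.

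*(III) Computing a Step.* With $a=\eta Rg_t-Bw_t$, the update minimizes $\frac12\|w\|_B^2+a^\top w+\eta\Psi(w)$. For an arbitrary $a$, let $W_C(a)$ and $W_C'(a)$ be the corresponding minimizers on the copies below $C$, using $B_C$ and $B_C'$ respectively.

The problem defining $W_C'$ separates over the children of $C$. At a leaf, it separates into the scalar monotone inclusions

$$0\in w+\chi_C(i)\,\partial h_i\big((2\sigma^2w+a_{(i,C)})/\eta\big),\qquad |w|\le H,$$

which we solve by bisection. It remains to compute $W_C$ from evaluations of $W_C'$.

Put $\theta^*=U_C^\top W_C(a)$. The optimality conditions show that $W_C(a)=W_C'(a+U_C\theta^*)$. Thus $\theta^*$ is a zero of the map

$$\mathcal G(\theta)=\theta-U_C^\top W_C'(a+U_C\theta),\qquad\theta\in\mathbb R^D.$$

The map $-W_C'$ is monotone and $\sigma^{-2}$-Lipschitz. Hence

$$\langle\mathcal G(\theta),\theta-\theta^*\rangle\ge\|\theta-\theta^*\|^2,\qquad\|\mathcal G(\theta)\|\le Y\|\theta-\theta^*\|,$$

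where $Y=N^{O(1)}$ is chosen to exceed $1+\|U_C\|^2/\sigma^2$, $\|U_C\|/\sigma^2$ and $\|\theta^*\|$. Such a choice is possible uniformly in $a$, since the entries of $W_C(a)$ lie in $[-H,H]$.

Suppose that $W_C'$ can be evaluated with error $\delta\le1$. This gives an estimate $\hat{\mathcal G}$ with error at most $Y\delta$. Run the ellipsoid method from the ball of radius $2Y$. At the center $\theta$, keep the half-space $\langle\hat{\mathcal G}(\theta),\cdot-\theta\rangle\le0$, and stop if $\hat{\mathcal G}(\theta)=0$. If $t=\|\theta-\theta^*\|\ge3Y\delta$, then

$$\langle\hat{\mathcal G}(\theta),\theta-\theta^*\rangle\ge t^2-Y\delta t\ge\delta(Yt+Y\delta)\ge\delta\|\hat{\mathcal G}(\theta)\|.$$

Such a cut retains the ball of radius $\delta$ around $\theta^*$. Each cut shrinks the volume by a factor of at most $e^{-1/(2D+2)}$. Within $O(D^2\log(2Y/\delta))$ cuts, some center must therefore come within $3Y\delta$ of $\theta^*$.

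The center with the smallest value of $\|\hat{\mathcal G}\|$ is then within $5Y^2\delta$ of $\theta^*$. Evaluating $W_C'(a+U_C\theta)$ there gives $W_C(a)$ with error at most $6Y^3\delta$.

*(IV) Total Cost.* Each level multiplies the error by $N^{O(1)}$, and $J\le L=O(\log N)$. Accuracy $\exp(-O(\log^2N))$ therefore suffices throughout the recursion. Each level multiplies the work by $O(D^2\log^2N)$, so one step costs $N(d\log N)^{O(J)}$. Choose

$$\beta=\exp\sqrt{\log N\cdot\log(d\log N)}=N^{o(1)}.$$

Then $J=O(\log N/\log\beta)$, and one step costs $N\beta^{O(1)}=N^{1+o(1)}$. By (9), there are $N^{1+o(1)}$ steps. The recursion stores one ellipsoid and $O(1)$ vectors per level, so the memory is $N^{1+o(1)}$. ∎

## F The Conditional Lower Bound

*Proof of Proposition 8.* Under the hypothesis, one cannot decide in time $O(n^{2-\gamma'})$, for any $\gamma'>0$, whether two sets $\mathcal A,\mathcal B\subset\{0,1\}^q$ of size $n$ contain an orthogonal pair, where $q=\lceil\log^2n\rceil$ [22].

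Let $t=\lceil c\log^2n\rceil$ with $c$ large. Use the $N=2n$ inputs

$$x_a=t\,(a,\mathbf 1-a,0),\qquad x_b=t\,(-b,0,\mathbf 1-b),\qquad a\in\mathcal A,\ b\in\mathcal B.$$

Then $\|x_a-x_b\|^2=2t^2(q+\langle a,b\rangle)$, and any two inputs are at distance at least $t$.

As a function of the distance $r$, the kernel (3) is decreasing and asymptotic to a multiple of $r^{\nu-1/2}e^{-\sqrt2r}$. Let $k_1$ and $k_2$ be its values at $t\sqrt{2q}$ and $t\sqrt{2q+2}$. For large $n$, we have $k_2\le k_1/n^2$ and $k_1\ge\exp(-O(\log^3n))$, and the off-diagonal row sums of $K$ are at most $1/4$.

Let $v^*=A^{-1}\mathbf 1_{\mathcal A}$ with $A=K+I$. Diagonal dominance gives $v_a^*\in[3/7,4/7]$ for every $a\in\mathcal A$. The remaining equations read $A_{\mathcal B\mathcal B}v_{\mathcal B}^*=-K_{\mathcal B\mathcal A}v_{\mathcal A}^*$, so

$$\tfrac49\|K_{\mathcal B\mathcal A}v_{\mathcal A}^*\|_\infty\le\|v_{\mathcal B}^*\|_\infty\le\tfrac47\|K_{\mathcal B\mathcal A}v_{\mathcal A}^*\|_\infty.$$

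If there is an orthogonal pair, then $\|v_{\mathcal B}^*\|_\infty\ge k_1/6$. Otherwise, $\|v_{\mathcal B}^*\|_\infty\le nk_2\le k_1/n$.

By Markov's inequality, a solver with the guarantee of Theorem 5 returns $v$ with $\|v-v^*\|_\infty\le2\varepsilon\sqrt n$ with probability at least $3/4$. For $\varepsilon=\exp(-\log^4N)$, this error is $o(k_1)$. The solver therefore distinguishes the two cases, which gives the claim. ∎
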